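\documentclass[11pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\High}{\mathrm{H}}
\newcommand{\Low}{\mathrm{L}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Dh}{\widehat{\Delta}}
\newcommand{\Db}{\bar{\Delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{How Much Diagnosis Can Hidden Task Difficulty Suppress?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private knowledge of a task can lead an evaluator to test an agent's ability. It can also stop her from testing. We find the limit of the second effect when effort cost is quadratic and the evaluator may choose any diagnostic and burn money. Suppose there are \(m\) possible tasks and diagnostics are free. In every equilibrium in which no single type has a self-signaling deviation, including the least-cost separating one, the agent keeps at least the fraction \(1/(1+\cos^{2m}(\pi/2m))\) of her expected surplus under public difficulty. This fraction is \(4/5\) for two tasks and tends to \(1/2\). It is the best possible for every \(m\), and it is approached in two-ability examples with a unique D1 outcome. We also give sharp bounds for diagnostic fees and for isoelastic effort, and show that D1 alone guarantees no positive fraction.
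\end{abstract}

\section{Introduction}
\label{sec:introduction}

A supervisor hands a trainee a demanding assignment and does not assess her first. An assessment is available, it costs next to nothing, and it would help the trainee decide how hard to work. The supervisor may still have a reason to go without it. She wants to be believed about the assignment, and a supervisor with a different assignment might gain even more from the pattern of effort that an assessment produces. Leaving the trainee uninformed about herself can be the cheapest way to inform her about the task.

\citet{IzgarshevLukyanov2025} identify the opposite effect. In their model an evaluator privately observes which of two tasks an agent faces and may buy a fixed diagnostic of ability. They exhibit a parameter region in which the diagnostic is bought under hidden difficulty, although it is bought neither under public difficulty nor under a task-independent policy. Within that region, concealing the task adds to what the agent learns about herself.

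We ask how much of this comparison holds without restrictions on the tasks. Is there some amount of information that the agent is sure to receive when difficulty is hidden, whatever the returns to effort and whatever the prior?

We use the continuous-effort version of their model with a purely quadratic effort cost. There are \(m\) tasks and any finite number of abilities. The evaluator chooses the diagnostic and may publicly spend more than it costs. We study equilibria in which no single type has a deviation that would benefit her, and hurt every other type, if it were attributed to her. We call these equilibria credible. They always exist, they include the least-cost separating equilibrium, and the definition does not exclude pooling.

Our main result is a lower bound together with a matching example. Let \(\Delta\) be the agent's return to effort and \(\Dh\) her estimate of it when she acts. If diagnostics are free, public difficulty leads to \(\Dh=\Delta\). Under hidden difficulty, every credible equilibrium satisfies
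\[
\E\big[(\Delta-\Dh)^2\big]\leq\cos^{2m}\!\Big(\frac{\pi}{2m}\Big)\,\E\big[\Dh^2\big].
\]
The agent therefore keeps at least \(4/5\) of her expected surplus when there are two tasks, at least \(64/91\) when there are three, and more than half in every case. None of these constants can be improved. In the examples that approach them, every task is diagnosed under public difficulty and under task-independent commitment. Under hidden difficulty the D1 outcome is unique, and it leaves undiagnosed a task whose probability can be arbitrarily close to one.

Two extensions are also sharp. With a fee \(K\), a public task is diagnosed as soon as the variance of its returns exceeds \(K\). In a credible separating equilibrium the threshold can rise to \(K\) plus the squared mean return, as the number of tasks grows, and no further. With free diagnostics and an effort supply of constant elasticity \(\nu\), the best guarantee that holds for all \(m\) is the fraction \(1/(1+\nu)\). The choice of refinement matters for these bounds: with three tasks, a D1 equilibrium that is not credible can leave the agent an arbitrarily small share.

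The paper belongs to the literature on interventions that reveal what a principal knows \citep{BenabouTirole2003}, and to the part of the persuasion literature \citep{KamenicaGentzkow2011} in which the choice of an experiment is a signal. In \citet{Hedlund2017,Hedlund2024}, experiments are free and private information pushes the sender toward more informative ones. \citet{ChenZhang2020} let a seller signal with both an experiment and a price. The closest result in our direction is due to \citet{Jiang2024}, who finds pooling equilibria with less information than under symmetric information when good news is sufficiently costlier to generate than bad news. In our examples information is lost even though it is free, and the loss occurs in a unique, separating outcome. We are not aware of an earlier sharp bound on the size of such a loss.

The paper is also related to work on the cost of signaling. \citet{FrankelKartik2026} compute the share of surplus dissipated in the separating equilibrium of isoelastic signaling models. That loss is borne by the sender. Our main concern is the receiver, who can learn the sender's type exactly and still lose because of the instrument used to convey it. The outcome in our examples, where only the top type does nothing, recalls countersignaling \citep{FeltovichHarbaughTo2002}, although no outside information about the sender is involved. The top type's reason for pooling abilities is the one in \citet{RayoSegal2010}.

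Several of our tools are borrowed. The refinement is the test of \citet{GrossmanPerry1986} and \citet{Farrell1993}, restricted to single types. Existence follows the construction of \citet{MaskinTirole1992}, combined with payments in the manner of \citet{Groves1973}. The lower bound uses cyclical monotonicity \citep{Rochet1987} and the geometry of repeated orthogonal projections. Powers of a cosine are familiar in that geometry from the quantum Zeno effect \citep{FacchiPascazio2008} and from the numerical range of a product of projections \citep{SwartworthEtAl2023}. What we add is that the same geometry governs the evaluator's incentive constraints.

\medskip
Section~\ref{sec:model} sets out the model, and Section~\ref{sec:benchmarks} solves the benchmarks. Section~\ref{sec:hidden} contains the lower bound and the examples. Section~\ref{sec:isoelastic} treats isoelastic effort and Section~\ref{sec:welfare} welfare. Section~\ref{sec:conclusion} closes the paper, and Appendix~\ref{app:proofs} collects the proofs.

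\section{Environment}
\label{sec:model}

\subsection{Tasks, ability, and effort}

An evaluator observes a task \(t\in\{1,\dots,m\}\), where \(m\geq2\). The agent does not observe it. The agent's ability \(\theta\) belongs to a finite set, is independent of the task, and is initially unknown to both players. Both priors have full support.

The return to effort is \(\Delta=\Delta_t(\theta)\geq0\), and distinct tasks have distinct return profiles \(\Delta_t\). Nothing else is assumed about these profiles. For functions of ability write
\[
\ip{g}{h}=\E[g(\theta)h(\theta)],
\qquad
\nm{g}^2=\ip{g}{g},
\]
and let \(\mu_t=\E[\Delta_t(\theta)]\), so that \(\nm{\Delta_t}^2=\mu_t^2+\Var(\Delta_t)\).

If the agent supplies effort \(e\geq0\) and the evaluator spends \(k\), payoffs net of baseline success are
\[
u_A=\Delta e-\tfrac12e^2,
\qquad
u_P=\Delta e-k.
\]
This is the specification of \citet[Section~6]{IzgarshevLukyanov2025} with their effort threshold \(x\) set to zero.\footnote{If \(x>0\) and every return is at least \(x\), the payoff of type \(t\) falls by the constant \(x\mu_t\). Her incentives are unchanged, and Theorem~\ref{thm:bound} holds as stated. The parameter region of \citet{IzgarshevLukyanov2025} has some returns below \(x\), so our results do not conflict with theirs.} Multiplying returns by a constant, and all expenditures and fees by its square, leaves the game unchanged. Every example below can therefore be scaled so that success gains are probabilities.

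\subsection{Diagnostics and timing}

A diagnostic \(\sigma\) maps ability to a distribution over finitely many results \(y\). We identify uninformative diagnostics with no diagnosis. An informative diagnostic carries a fee \(K\geq0\).

After observing the task, the evaluator publicly takes an action consisting of a diagnostic \(\sigma\), a total expenditure \(k\geq0\), and a costless announcement from an infinite set. If \(\sigma\) is informative, she must spend \(k\geq K\). The result is then drawn and the agent chooses effort. Mixed strategies have finite support, so each feasible pair \((\sigma,k)\) can be played off path with an unused announcement.

The action determines a belief about the task, which the result does not change. Let \(\Db\) be the mean return profile under this belief. The agent's optimal effort equals her estimated return, \(\Dh=\E[\Db(\theta)\mid y]\). Let
\[
f(\theta)=\E[\Dh\mid\theta]
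\]
be the resulting \emph{effort profile}. The action gives type \(t\) the payoff \(\ip{\Delta_t}{f}-k\). Iterated expectations and Jensen's inequality give
\begin{equation}
\label{eq:obedience}
\ip{\Db}{f}=\E[\Dh^2]\geq\nm{f}^2.
\end{equation}
In equilibrium the expected success gain is \(\E[\Dh^2]\), and the agent's expected surplus is half of that.

\subsection{Equilibrium}

Fix a Perfect Bayesian equilibrium and let \(U_t\) be the payoff of type \(t\). The \emph{gain} of a type from an action, under a given belief, is the resulting payoff less her equilibrium payoff.

A deviation is \emph{self-signaling} for \(t\) if, under the belief that the task is \(t\), type \(t\) has a strictly positive gain and every other type has a strictly negative gain. An equilibrium is \emph{credible} if it admits no self-signaling deviation. Since only single types are tested, this is a weaker demand than the criteria of \citet{GrossmanPerry1986} and \citet{Farrell1993}.

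We also use D1 \citep{BanksSobel1987,ChoKreps1987}. At an off-path action, type \(s\) is \emph{eliminated} if some other type has a strictly positive gain under every belief that gives \(s\) a nonnegative gain. D1 requires the belief to be supported on types that are not eliminated, whenever such types exist.

\begin{proposition}
\label{prop:riley}
There is a separating equilibrium that gives every type her highest payoff among all separating equilibria. It can be chosen independently of the prior over tasks, and it is credible.
\end{proposition}

We refer to it as the least-cost separating equilibrium \citep{Riley1979}.

\section{Transparency and commitment benchmarks}
\label{sec:benchmarks}

When the evaluator's action says nothing about the task, her gross payoff \(\E[\Dh^2]\) is convex in the agent's estimate. She then wants either full information or none.

\begin{proposition}
\label{prop:benchmarks}
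If the task is public, the evaluator reveals the agent's return when \(\Var(\Delta_t)>K\) and does not diagnose when \(\Var(\Delta_t)<K\). If she must commit to an action that does not depend on the task, the same rule applies with \(\Delta_t\) replaced by the prior mean profile.
\end{proposition}

In particular, with \(K=0\) public difficulty gives the agent her full-information surplus \(\E[\Delta^2]/2\). The following instance of Theorem~\ref{thm:example} below shows how hidden difficulty can overturn both benchmarks.

\begin{example}
\label{ex:two}
Let \(\Prb(\theta=\High)=0.9\) and \(K=0.11\), and let returns be
\[
\begin{array}{ccccc}
\toprule
 & \theta=\Low & \theta=\High & \text{mean} & \text{variance}\\
\midrule
t=1 & 2.30 & 0.30 & 0.5 & 0.36\\
t=2 & 2.26 & 0.86 & 1 & 0.1764\\
\bottomrule
\end{array}
\]
Both tasks are diagnosed in both benchmarks. Under hidden difficulty, in the unique D1 outcome, type 1 buys the perfect diagnostic and earns \(0.5\), while type 2 does nothing and earns \(1\).
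\end{example}

A perfect diagnostic would raise the success gain on task 2 by \(0.1764\), which exceeds the fee. But it would shift effort toward low ability, and that shift is worth \(0.252\) to an imitator on task 1. Type 2 would have to spend at least \(0.252\) to remain distinguishable. As in \citet{IzgarshevLukyanov2025}, news of the more difficult task raises the return of high ability and lowers that of low ability.

\section{Hidden task difficulty}
\label{sec:hidden}

We now ask how far the effect in Example~\ref{ex:two} can go.

\subsection{A chain of imitators}

Every type could choose the perfect diagnostic and spend enough to deter imitation. If she does not profit from doing so, either the fee or some other type stands in her way. It is convenient to represent the fee by a fictitious type \(0\), with
\[
\Delta_0=0,\qquad U_0=-K.
\]
Say that a task \(t\) is \emph{linked} to \(s\in\{0,\dots,m\}\setminus\{t\}\) if
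\begin{equation}
\label{eq:link}
U_t-U_s\geq\ip{\Delta_t-\Delta_s}{\Delta_t}.
\end{equation}

\begin{lemma}
\label{lem:chain}
Suppose an equilibrium has no self-signaling deviation that uses the perfect diagnostic. Then for every task \(t\) there are distinct types \(t=t_0,t_1,\dots,t_n=0\), with \(n\leq m\), each linked to the next.
\end{lemma}

\subsection{The lower bound}

Define
\[
c_m=\cos^{2m}\!\Big(\frac{\pi}{2m}\Big),
\qquad
\gamma_m=\max_{0\leq u\leq1}\Big(u-\frac{u^2}{m-1}\Big).
\]
Thus \(\gamma_2=1/4\), and \(\gamma_m=(m-2)/(m-1)\) for \(m\geq3\). Both sequences lie below one and converge to one.

\begin{theorem}
\label{thm:bound}
Let \(a\) be an on-path action of a credible equilibrium, with expenditure \(k\).
\begin{enumerate}[label=(\roman*)]
\item If \(k\geq K\), and in particular whenever diagnostics are free,
\[
\E\big[(\Delta-\Dh)^2\mid a\big]\leq c_m\,\E\big[\Dh^2\mid a\big].
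\]
\item If \(k<K\), so that no diagnostic is used,
\[
\E\big[(\Delta-\Dh)^2\mid a\big]\leq K+\gamma_m\,\E\big[\Dh^2\mid a\big].
\]
\end{enumerate}
\end{theorem}

The left side includes the agent's remaining uncertainty about the task as well as about her ability, so the theorem also limits pooling. Its proof uses only deviations to the perfect diagnostic. It therefore applies to any smaller menu of diagnostics that contains the perfect one, provided additional spending remains possible.

\begin{corollary}
\label{cor:share}
If \(K=0\), then in every credible equilibrium the agent's expected surplus and the expected success gain are at least \(1/(1+c_m)\) times their values under public difficulty.
\end{corollary}

\begin{center}
\begin{tabular}{lccccc}
\toprule
Number of tasks & 2 & 3 & 4 & 10 & \(\to\infty\)\\
\midrule
\(c_m\) & 0.250 & 0.422 & 0.531 & 0.781 & 1\\
Guaranteed share & 0.800 & 0.703 & 0.653 & 0.562 & 0.5\\
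\bottomrule
\end{tabular}
\end{center}

To see where the cosine comes from, let \(K=0\) and suppose some type separates by doing nothing, which induces a constant effort profile \(f\). In the worst case all types are indifferent to imitating her, so \(U_s=\ip{\Delta_s}{f}\), and every link in her chain holds with equality. Condition \eqref{eq:link} then reads
\[
\ip{\Delta_t-\Delta_s}{\Delta_t-f}=0.
\]
Measured from \(f\), each task is an orthogonal projection of the type to which it is linked. Type \(0\) sits at \(-f\), a constant. The undiagnosed task sits at a function with mean zero, which is perpendicular to the constants. Turning a vector through a right angle by \(m\) projections leaves at most the fraction \(\cos^m(\pi/2m)\) of its length. This bounds the ratio of the standard deviation of returns to their mean.

The next lemma extends this observation far enough to handle slack constraints, noisy diagnostics, and pooling.

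\begin{lemma}
\label{lem:projection}
Let \(z_0,\dots,z_n\) be vectors in a Euclidean space, with \(1\leq n\leq m\), such that
\begin{equation}
\label{eq:partial}
\nm{z_0}^2+\sum_{l<L}\nm{z_l-z_{l+1}}^2\leq\nm{z_L}^2
\qquad\text{for }L=1,\dots,n.
\end{equation}
Put \(\beta=2\sqrt{c_m}\tan(\pi/2m)\). Then \(\beta\geq1-c_m\) and
\[
\nm{z_0}^2-\beta\ip{z_0}{z_n}\leq c_m\nm{z_n}^2.
\]
\end{lemma}

\subsection{Examples that approach the bound}

We build the examples by placing tasks at the successive projections. For \(u\in(0,1)\), let
\begin{equation}
\label{eq:W}
\psi=\arcsin\frac{u}{\sqrt{K+u}},
\qquad
W_m(K,u)=(K+u)\cos^{2(m-1)}\!\Big(\frac{\psi}{m-1}\Big).
\end{equation}

\begin{theorem}
\label{thm:example}
Fix \(m\geq2\), \(K\geq0\), \(u\in(0,1)\), and \(\varepsilon>0\). There is an environment with two abilities, \(m\) tasks, and strictly positive returns, in which \(\mu_m=1\) and \(\Var(\Delta_m)>W_m(K,u)-\varepsilon\), and in which the following hold for every full-support prior over tasks.
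\begin{enumerate}[label=(\roman*)]
\item Under public difficulty and under task-independent commitment, ability is perfectly diagnosed on every task.
\item Under hidden difficulty a D1 equilibrium exists. All D1 equilibria and all credible equilibria have the same outcome, apart from announcements.
\item In that outcome the types separate. Types \(1,\dots,m-1\) use the perfect diagnostic. Type \(m\) does not diagnose and spends nothing.
\end{enumerate}
\end{theorem}

Since the prior is arbitrary, hiding the task can lower the probability of diagnosis from one to any positive number. The agent learns the task exactly, so her entire loss comes from what she fails to learn about herself.

\begin{corollary}
\label{cor:sharp}
The following hold even among environments with two abilities and a unique D1 outcome.
\begin{enumerate}[label=(\roman*)]
\item For \(K=0\) and each \(m\), the constant \(c_m\) cannot be lowered in Theorem~\ref{thm:bound}(i) or in Corollary~\ref{cor:share}.
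\item For each \(m\), no constant below \(\gamma_m\) makes Theorem~\ref{thm:bound}(ii) valid for all fees.
\item For each fee \(K>0\), no constant below one makes it valid for all \(m\).
\end{enumerate}
\end{corollary}

\subsection{Why D1 alone is not enough}

D1 and credibility agree in the examples above. It is natural to ask whether D1 could replace credibility in the lower bound. It cannot.

\begin{proposition}
\label{prop:d1}
Let \(K=0\). For every \(\varepsilon>0\) there is an environment with three tasks and two abilities that has a D1 equilibrium in which the agent's expected surplus is less than \(\varepsilon\) times its value under public difficulty.
\end{proposition}

In the example, a likely task on which diagnosis is very valuable is pooled with an unlikely one on which it is nearly worthless. The third task has very high returns. D1 allows the agent to attribute an unexpected diagnostic to the second type, because that type might be hoping to pass for the third.

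\section{Isoelastic effort}
\label{sec:isoelastic}

The limiting share of one half reflects the unit elasticity of effort under quadratic cost. Suppose instead that effort costs
\[
C(e)=\frac{e^{1+1/\nu}}{1+1/\nu},\qquad \nu>0,
\]
and write \(p=1+\nu\). The agent supplies \(\Dh^{\nu}\). The expected success gain is \(\E[\Dh^p]\), and her expected surplus is \(\E[\Dh^p]/p\). With free diagnostics, public difficulty again yields full information, by convexity. The proof of Proposition~\ref{prop:riley} covers this case too.

\begin{theorem}
\label{thm:isoelastic}
Let \(K=0\) and let effort have elasticity \(\nu\). In every credible equilibrium the agent's expected surplus is at least \(1/(1+\nu)\) times its value under public difficulty. No larger fraction holds for all \(m\), even with two abilities and in the least-cost separating equilibrium.
\end{theorem}

The bound comes from a guarantee for the evaluator. By revealing ability and spending an amount equal to the agent's effort cost, she aligns her payoff with the agent's. In a credible equilibrium each type therefore earns at least the agent's full-information surplus on her task. The success gain must be large enough to pay for this.

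\section{Welfare and empirical implications}
\label{sec:welfare}

Return to quadratic cost. The evaluator can lose through her expenditure as well as through missing information, and her worst case has a different constant.

\begin{proposition}
\label{prop:welfare}
Let \(K=0\). In every credible equilibrium each type earns at least \((m+1)/(2m)\) times her payoff under public difficulty, and this fraction cannot be raised. Expected total surplus lies between one half of its public-difficulty value and that value. The factor one half cannot be raised uniformly in \(m\).
\end{proposition}

With free diagnostics and quadratic cost, then, making the task public never lowers total surplus and at most doubles it.

Theorem~\ref{thm:bound} also restricts which tasks can be seen without an assessment. In a credible separating equilibrium, an undiagnosed task must satisfy
\[
\Var(\Delta_t)\leq K+\mu_t^2.
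\]
This restriction involves only the task in question. An observer can check it without knowing which other tasks the agent thought possible or how likely she thought them. By Corollary~\ref{cor:sharp}, such an observer cannot lower the coefficient on \(\mu_t^2\).

\section{Conclusion}
\label{sec:conclusion}

The signaling motive that leads to diagnosis in \citet{IzgarshevLukyanov2025} can also remove a diagnostic that both players would want if the task were known. With quadratic effort cost and free diagnostics, the agent's loss in a credible equilibrium is at most one fifth of her surplus when there are two tasks, and the worst case approaches one half as the number of tasks grows.

The bounds rely on the evaluator's ability to spend more than the fee, and they do not cover binary effort or returns below a positive effort threshold. For a fixed positive fee and a fixed number of tasks, we have not in general closed the gap between Theorems~\ref{thm:bound} and~\ref{thm:example}.

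\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:riley}]
The argument applies to all the cost functions of Section~\ref{sec:isoelastic}. A \emph{plan} assigns to each type a feasible pair \((\sigma_t,k_t)\), attributed to \(t\), such that no type prefers another type's pair. Every separating equilibrium yields a plan with the same payoffs.

Each feasible pair \((\sigma,k)\) generates a plan as follows. Let \(C_t\) be the agent's expected effort cost under \(\sigma\) when she believes that the task is \(t\), and let \(r\) minimize \(C_t\). Assign to type \(t\) the pair \((\sigma,k+C_t-C_r)\). Up to a constant, the payoff of \(t\) from the pair of \(s\) is the agent's payoff on task \(t\) from behaving as if the task were \(s\). This is maximized at \(s=t\), so we have a plan. In it, type \(r\) uses \((\sigma,k)\).

The effort profiles that type \(t\) can induce form a compact set \(F_t\). Indeed, an effort profile is the expectation of a continuous function of the posterior about ability, so \(F_t\) is a section of the convex hull of a compact graph. The feasible pairs \((f,k)\) form a closed set, namely \(F_t\times[K,\infty)\) together with the no-diagnosis profile at any \(k\geq0\). Along a sequence of plans that maximizes the payoff of \(t\), the expenditure \(k_t\) is bounded. So is every \(k_s\), because \(s\) could imitate \(t\). Hence some plan attains the highest payoff \(U_t\) for type \(t\).

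Give each type the pair from her own best plan. The payoff of \(s\) from the pair of \(t\) is at most what \(s\) earns in the best plan of \(t\), hence at most \(U_s\). These pairs therefore form a plan. Attach distinct announcements to them. After any other action, with pair \((\sigma,k)\), let the agent believe that the task is the type \(r\) defined above. The deviation then gives each \(t\) no more than she earns in the plan generated by \((\sigma,k)\), hence no more than \(U_t\). This is an equilibrium, and the prior over tasks played no role. A self-signaling deviation for \(t\) could be substituted for her pair to give a plan that pays her more than \(U_t\), so none exists.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benchmarks}]
No diagnosis yields at most \(\mu_t^2\), attained at \(k=0\). An informative diagnostic yields \(\E[\Dh^2]-k\leq\nm{\Delta_t}^2-K\), with equality exactly when it reveals the return and \(k=K\). The difference between the two values is \(\Var(\Delta_t)-K\). Under task-independent commitment, both the agent's belief and the evaluator's expected payoff are those of a public task with the prior mean profile.
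\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
If \(t\) is linked to no type, there is a number \(k\) with
\[
\max_{s\neq t}\big\{\ip{\Delta_s}{\Delta_t}-U_s\big\}<k<\nm{\Delta_t}^2-U_t.
\]
The term \(s=0\) gives \(k>K\). The perfect diagnostic with expenditure \(k\) is then feasible and self-signaling for \(t\). So every task is linked to some type.

Links cannot form a cycle. Summing \eqref{eq:link} around one would give \(0\geq\frac12\sum\nm{\Delta_t-\Delta_s}^2\), whereas distinct tasks have distinct profiles. Following links from \(t\) therefore leads to \(0\) in at most \(m\) steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:projection}]
\emph{A trigonometric inequality.} For \(\phi\in[0,\pi]\) let
\[
R(\phi)=\cos^m(\phi/m),
\qquad
F(\phi)=R(\phi)^2-\beta R(\phi)\cos\phi.
\]
We claim that \(F\leq c_m\). For \(0<\phi<\pi\) and \(\omega=\phi/m\), differentiation gives
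\[
F'(\phi)=R(\phi)^2\tan\omega\,\big(\beta H(\omega)-2\big),
\qquad
H(\omega)=\frac{\sin((m+1)\omega)}{\sin\omega\,\cos^m\omega}
=\sum_{j=0}^m\frac{\cos(j\omega)}{\cos^j\omega}.
\]
The last identity follows by induction from the addition formula for the sine. The \(j\)th term of the sum has derivative \(-j\sin((j-1)\omega)/\cos^{j+1}\omega\leq0\), so \(H\) is nonincreasing. Moreover \(H(\pi/2m)=2/\beta\). Hence \(F\) is maximized at \(\phi=\pi/2\), where it equals \(c_m\). Taking \(\phi=0\) gives \(\beta\geq1-c_m\).

\emph{Angles.} If \(z_0=0\) there is nothing more to prove. Otherwise let \(r_L^2\) be the left side of \eqref{eq:partial}, with \(r_0=\nm{z_0}\), so that \(0<r_L\leq\nm{z_L}\). Let \(\alpha_l\) be the angle between \(z_l\) and \(z_{l+1}\). It is less than \(\pi/2\), because
\[
\nm{z_l-z_{l+1}}^2=r_{l+1}^2-r_l^2<\nm{z_{l+1}}^2.
\]
The distance from \(z_{l+1}\) to the line spanned by \(z_l\) is \(\nm{z_{l+1}}\sin\alpha_l\). Therefore
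\[
r_{l+1}^2\sin^2\alpha_l\leq\nm{z_l-z_{l+1}}^2=r_{l+1}^2-r_l^2,
\]
which says that \(r_l\leq r_{l+1}\cos\alpha_l\).

Let \(\phi\) be the angle between \(z_0\) and \(z_n\). Then \(\phi\leq\sum_l\alpha_l\). Add zero angles until there are \(m\) of them. Since \(\log\cos\) is concave and decreasing on \([0,\pi/2)\),
\[
q\equiv\frac{\nm{z_0}}{\nm{z_n}}\leq\prod_l\cos\alpha_l\leq R(\phi).
\]
The function \(q\mapsto q^2-\beta q\cos\phi\) is convex and vanishes at zero. On \([0,R(\phi)]\) it is therefore at most \(\max\{0,F(\phi)\}\leq c_m\). Multiplying by \(\nm{z_n}^2\) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let \(f\) be the effort profile after \(a\). Take a type \(t\) that uses \(a\), with the chain of Lemma~\ref{lem:chain}, and put
\[
z_l=\Delta_{t_l}-f,
\qquad
g_l=\ip{\Delta_{t_l}}{f}-U_{t_l}.
\]
Equilibrium requires \(g_0=k\) and \(g_l\leq k\) for \(l<n\). Also \(z_n=-f\) and \(g_n=K\). By \eqref{eq:link},
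\[
g_{l+1}-g_l\geq\ip{z_l-z_{l+1}}{z_l}
=\tfrac12\big(\nm{z_l}^2-\nm{z_{l+1}}^2+\nm{z_l-z_{l+1}}^2\big).
\]
Summing gives, for \(0\leq L\leq n\),
\begin{equation}
\label{eq:sum}
\nm{z_0}^2+\sum_{l<L}\nm{z_l-z_{l+1}}^2\leq\nm{z_L}^2+2(g_L-k).
\end{equation}

\emph{Part (i).} Since \(k\geq K\), we have \(g_L\leq k\) for all \(L\), so Lemma~\ref{lem:projection} applies. It gives \(\nm{z_0}^2+\beta\ip{z_0}{f}\leq c_m\nm{f}^2\). Substituting \(z_0=\Delta_t-f\) and rearranging,
\[
\nm{\Delta_t}^2\leq(1+c_m)\ip{\Delta_t}{f}-(\beta+c_m-1)\ip{\Delta_t-f}{f}.
\]
Average over \(t\) with the posterior after \(a\). By \eqref{eq:obedience} and \(\beta\geq1-c_m\), the term being subtracted has a nonnegative average. Thus
\begin{equation}
\label{eq:moments}
\E[\Delta^2\mid a]\leq(1+c_m)\E[\Dh^2\mid a].
\end{equation}
This is the claim, because \(\Dh\) is a conditional expectation of \(\Delta\).

\emph{Part (ii).} Now \(\Dh=f=\bar\mu\), the posterior mean of \(\mu_t\). Let \(s=t_{n-1}\) be the last task in the chain of \(t\), and use \eqref{eq:sum} with \(L=n-1\). Since \(g_L\leq k\), \(k\geq0\), and \(s\) is linked to \(0\),
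\[
2(g_L-k)\leq g_L\leq\ip{\Delta_s}{f}-\nm{\Delta_s}^2+K.
\]
The right side of \eqref{eq:sum} is therefore at most \(K+\bar\mu(\bar\mu-\mu_s)\). The sum on the left has at most \(m-1\) terms, so by the Cauchy--Schwarz inequality it is at least \((\mu_t-\mu_s)^2/(m-1)\).

Average over \(t\), recalling that \(s\) depends on \(t\), and let \(w\) be the average of \(\mu_t-\mu_s\). Jensen's inequality gives
\[
\E\big[(\Delta-\Dh)^2\mid a\big]\leq K+\bar\mu w-\frac{w^2}{m-1}.
\]
Returns are nonnegative, so \(w\leq\bar\mu\). The right side is at most \(K\) if \(w\leq0\), and at most \(K+\gamma_m\bar\mu^2\) if \(0<w\leq\bar\mu\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:share}]
Average \eqref{eq:moments} over on-path actions and apply Proposition~\ref{prop:benchmarks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{Coordinates.} Let \(\Prb(\theta=\Low)=\lambda\), and define
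\[
\xi(\Low)=\sqrt{\frac{1-\lambda}{\lambda}},
\qquad
\xi(\High)=-\sqrt{\frac{\lambda}{1-\lambda}}.
\]
The functions \(1\) and \(\xi\) are an orthonormal basis. Identify \(\mu+d\xi\) with the point \((\mu,d)\) of the Euclidean plane. For a diagnostic let \(\tau=\Var(\E[\xi\mid y])\in[0,1]\). Then \(\tau=0\) exactly when the diagnostic is uninformative, and \(\tau=1\) exactly when it is perfect. The function \(\E[\E[\xi\mid y]\mid\theta]\) has mean zero and inner product \(\tau\) with \(\xi\), so it equals \(\tau\xi\). A belief with mean \(\Db=(\bar\mu,\bar d)\) therefore induces \(f=(\bar\mu,\tau\bar d)\). The gross payoff of a type with profile \((\mu_i,d_i)\) is
\begin{equation}
\label{eq:plane}
\ip{\Delta_i}{\Db}_\tau\equiv\mu_i\bar\mu+\tau d_i\bar d.
\end{equation}
This does not depend on \(\lambda\). Once the points are fixed, with \(\mu_i,d_i>0\), a small \(\lambda\) makes all returns strictly positive.

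\emph{The tasks.} Let \(\alpha=\psi/(m-1)\), and for \(j=1,\dots,m\) put
\[
z_j=\sqrt{K+u}\,(\cos\alpha)^{j-1}\big(-\sin((m-j)\alpha),\ \cos((m-j)\alpha)\big),
\]
\[
\Delta_j=(\mu_j,d_j)=(1,0)+z_j.
\]
Then \(\mu_1=1-u\), \(d_1^2=K+u-u^2>K\), \(\mu_m=1\), and \(d_m^2=W_m(K,u)\). For \(j\geq2\), the step \(\Delta_j-\Delta_{j-1}\) is a positive multiple of \((\cos((m-j)\alpha),\sin((m-j)\alpha))\), which is perpendicular to \(z_j\). Both coordinates thus increase strictly up to \(j=m-1\), and the last step is horizontal. It follows that
\begin{equation}
\label{eq:steps}
\nm{\Delta_1}^2-K=\mu_1,
\qquad
\ip{\Delta_j-\Delta_{j-1}}{\Delta_j}=\mu_j-\mu_{j-1}\quad(2\leq j<m).
\end{equation}

Now replace \(d_m\) by \(d_{m-1}-\delta\). Choose \(\delta>0\) so small that \(d_m>\sqrt K\), that \(d_m^2>W_m(K,u)-\varepsilon\), and that for all \(\tau\in[0,1]\),
\begin{align}
\ip{\Delta_i}{\Delta_j-\Delta_{j-1}}_\tau&>0 &&(1\leq i\leq m,\ 2\leq j\leq m),\label{eq:F1}\\
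\ip{\Delta_m-\Delta_i}{\Delta_m-\Delta_j}_\tau&>0 &&(1\leq i,j<m),\label{eq:F2}\\
\ip{\Delta_{m-1}-\Delta_j}{\Delta_m-\Delta_{m-1}}&>\delta d_m &&(0\leq j<m-1).\label{eq:F3}
\end{align}
This is possible because every inequality is strict at \(\delta=0\). By \eqref{eq:F1}, all types prefer to be taken for a higher task. Since every \(d_j\) exceeds \(\sqrt K\), so does any average of them, and Proposition~\ref{prop:benchmarks} gives part (i).

The polygon \(\Delta_0,\Delta_1,\dots,\Delta_m\) has strictly decreasing slopes. For the later edges this follows from the directions of the steps. For the first, \(d_1^2\geq u(1-u)\) gives \(d_1/\mu_1\geq u/d_1=\tan\psi\). For \(2\leq h<m\), the vector \(z_h\) is the upward normal of the edge ending at \(\Delta_h\). Hence
\begin{equation}
\label{eq:F4}
\ip{z_h}{\Db-\Delta_h}\leq0\qquad\text{for every belief}.
\end{equation}
The ratio \(d_j/\mu_j\) is also strictly decreasing in \(j\).

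\emph{Step 1: deviations excluded by both refinements.} We show that a D1 equilibrium has no self-signaling deviation for \(m\), and none for any \(h<m\) that uses the perfect diagnostic. Credible equilibria have these two properties by definition.

Call a type \emph{marginal} at a belief if her gain is zero and no type has a positive gain. A type that is marginal at some belief is not eliminated. If some type can gain strictly from an action, then a marginal type exists at a belief between the equilibrium one and the profitable one. In that case the D1 belief must avoid all eliminated types.

At a self-signaling deviation for \(m\), all other types lose under every belief, by \eqref{eq:F1}. They are eliminated, so the action is attributed to \(m\), who would then take it.

Next suppose a deviation with \(\tau=1\) is self-signaling for \(h<m\), and let \(1\leq j<h\). If \(j\) has a nonnegative gain under \(\Db\), then \(\ip{\Delta_j}{\Db-\Delta_h}>0\). The vector \(\Delta_j\) is steeper than \(\Delta_h\), and \(-z_h\) points right and down. So \(\Delta_h\) is a combination of \(\Delta_j\) and \(-z_h\) with positive coefficients. By \eqref{eq:F4}, \(\ip{\Delta_h}{\Db-\Delta_h}>0\), and \(h\) gains strictly under \(\Db\). All types below \(h\) are thus eliminated. By \eqref{eq:F1}, any belief on the remaining types makes the deviation profitable for \(h\), a contradiction.

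Steps 2--4 use only these two properties, which suffice for Lemma~\ref{lem:chain}.

\emph{Step 2: type \(m\) separates.} Suppose \(m\) uses an action \((\tau,k)\) whose belief \(\Db\) puts weight on another type. If \((\tau,k+k')\) is attributed to \(m\), the gain of type \(i\) is at most \(\ip{\Delta_i}{\Delta_m-\Db}_\tau-k'\), with equality for \(i=m\). These inner products are positive by \eqref{eq:F1}, and strictly largest for \(i=m\) by \eqref{eq:F2}. A suitable \(k'>0\) gives a self-signaling deviation for \(m\), which is impossible.

So every action of \(m\) reveals her. As \(m-1\) does not prefer such an action, its value of \(\tau\) satisfies
\begin{equation}
\label{eq:top}
U_m-U_{m-1}\leq1-\mu_{m-1}-\tau\delta d_m.
\end{equation}

\emph{Step 3: the other types separate and diagnose.} We proceed downward from \(h=m-1\). Suppose all types above \(h\) separate. Every action of \(h\) then induces a profile \(f\leq\Delta_h\), coordinate by coordinate. We claim that
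\begin{equation}
\label{eq:down}
U_h-U_j\leq\ip{\Delta_h-\Delta_j}{\Delta_h}\qquad(0\leq j<h),
\end{equation}
and that all these inequalities are strict if some action of \(h\) has \(f\neq\Delta_h\). For \(j\geq1\), equilibrium gives \(U_h-U_j\leq\ip{\Delta_h-\Delta_j}{f}\), and both coordinates of \(\Delta_h-\Delta_j\) are positive. The same applies to \(j=0\) when \(\tau>0\), since then \(k\geq K\). When \(\tau=0\), we have \(U_h+K\leq\mu_h^2+K<\nm{\Delta_h}^2\). This proves the claim.

No type \(i>h\) is linked to a type \(j<h\). For \(i<m\), adding \eqref{eq:down} for the pairs \((i,h)\) and \((h,j)\) gives
\[
U_i-U_j\leq\ip{\Delta_i-\Delta_h}{\Delta_i}+\ip{\Delta_h-\Delta_j}{\Delta_h}<\ip{\Delta_i-\Delta_j}{\Delta_i}.
\]
For \(i=m\), inequalities \eqref{eq:top}, \eqref{eq:down}, and \eqref{eq:F3} give
\begin{align*}
U_m-U_j&\leq1-\mu_{m-1}+\ip{\Delta_{m-1}-\Delta_j}{\Delta_{m-1}}\\
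&<1-\mu_{m-1}-\delta d_m+\ip{\Delta_{m-1}-\Delta_j}{\Delta_m}
=\ip{\Delta_m-\Delta_j}{\Delta_m}.
\end{align*}
The chain that starts at \(h\) must leave \(\{h,\dots,m\}\). So \(h\) herself is linked to some \(j<h\), and one of the inequalities \eqref{eq:down} is an equality. Every action of \(h\) therefore has \(f=\Delta_h\), which means that it reveals \(h\) and has \(\tau=1\). This completes the induction.

We have also shown that a downward link cannot skip a type. So each \(h<m\) is linked to \(h-1\), and \eqref{eq:down} holds with equality for \(j=h-1\). By \eqref{eq:steps}, \(U_h=\mu_h\). The expenditure of \(h\) is thus \(\nm{\Delta_h}^2-\mu_h\).

\emph{Step 4: type \(m\) does nothing.} No diagnosis with expenditure \(k>0\), attributed to \(m\), gives each \(j<m\) the payoff \(\mu_j-k<U_j\) and gives \(m\) the payoff \(1-k\). As it is never self-signaling, \(U_m\geq1\). But \eqref{eq:top} now reads \(U_m\leq1-\tau\delta d_m\). Every action of \(m\) therefore has \(\tau=0\) and \(k=0\).

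\emph{Step 5: a D1 equilibrium exists.} The equilibrium of Proposition~\ref{prop:riley} is credible, so it has the outcome just found. We keep its actions and choose new off-path beliefs. Fix an off-path action \((\tau,k)\), with gains
\[
G_i(\Db)=\ip{\Delta_i}{\Db}_\tau-k-\mu_i.
\]
By \eqref{eq:F1}, every gain increases as \(\Db\) moves along the polygon from \(\Delta_1\) to \(\Delta_m\). Some belief deters the action, so \(\max_iG_i(\Delta_1)\leq0\). If \(\max_iG_i(\Delta_m)\leq0\), all beliefs deter it, and we choose any that D1 permits.

Otherwise \(\max_iG_i(\Db)=0\) at a point \(\Db\) of some edge \([\Delta_l,\Delta_{l+1}]\). Let \(f=(\bar\mu,\tau\bar d)\). At this point
\[
G_i-G_{i-1}=\ip{\Delta_i-\Delta_{i-1}}{f}-(\mu_i-\mu_{i-1}).
\]
For \(l<i<m\) this is nonpositive, by \(f\leq\Delta_i\) and \eqref{eq:steps}. For \(i=m\) it equals \((1-\mu_{m-1})(\bar\mu-1)-\tau\delta\bar d\leq0\). So some type \(i\leq l\) is marginal at \(\Db\). Attributing the action to her satisfies D1, and by \eqref{eq:F1} it leaves every gain nonpositive.

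Example~\ref{ex:two} is the case \(m=2\), \(K=0.11\), \(u=0.5\), \(\lambda=0.1\), \(\delta=0.18\). There \(\Delta_1=(0.5,0.6)\) and \(\Delta_2=(1,0.42)\). The smallest left side in \eqref{eq:F1} is \(0.142\), condition \eqref{eq:F2} is immediate, and \eqref{eq:F3} reads \(0.142>0.0756\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
In Theorem~\ref{thm:example}, the action of type \(m\) has \(k=0\) and \(\Dh=1\), and its mean squared error is \(\Var(\Delta_m)\).

For (i), take \(K=0\) and \(u=\cos^2(\pi/2m)\). Then \(\psi=(m-1)\pi/2m\) and \(W_m(0,u)=c_m\). As the prior concentrates on task \(m\), the agent's share converges to \(1/(1+\Var(\Delta_m))\).

For (ii), fix \(u\) and let \(K\to\infty\). Then \(\psi^2=u^2/(K+u)+O(K^{-2})\), and the power of the cosine in \eqref{eq:W} is \(1-\psi^2/(m-1)+O(K^{-2})\). Hence \(W_m(K,u)-K\to u-u^2/(m-1)\), whose supremum over \(u\in(0,1)\) is \(\gamma_m\).

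For (iii), \(W_m(K,u)\to K+u\) as \(m\to\infty\), and \(u\) can be taken close to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:d1}]
Use the coordinates of \eqref{eq:plane} with \(\lambda<\min\{\varepsilon,1/2\}\). Let \(d=\xi(\Low)>1\) and \(M=2+d^2\), and take
\[
\Delta_1=(1,d),\qquad \Delta_2=(1,-1/d),\qquad \Delta_3=(M,0).
\]
Since \(\xi(\High)=-1/d\), all returns are nonnegative. Nobody diagnoses. Types 1 and 2 pool at \(k=0\), and type 3 spends \(M-1\). Payoffs are \(1\), \(1\), and \(M^2-M+1\), and no type gains from another's action. The gains from an off-path action \((\tau,k)\) are
\[
G_1=b+\tau d\bar d,\qquad G_2=b-\tau\bar d/d,\qquad G_3=b-(M-1)(M-\bar\mu),
\]
where \(b=\bar\mu-1-k\). Recall that a type who is marginal at some belief is not eliminated.

If \(k\leq\tau/d^2\), use the mixture of tasks 1 and 2 with \(\bar d=0\), which makes every gain nonpositive. Neither task is eliminated. When \(\tau=0\), both are marginal at this belief. When \(\tau>0\), they are marginal at the mixtures of tasks 1 and 2 with \(\bar d=k/(\tau d)\) and \(\bar d=-kd/\tau\), respectively.

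If \(\tau/d^2<k\leq M-1\), attribute the action to task 2, which makes every gain negative. On the segment from \(\Delta_2\) to \(\Delta_3\), the gain \(G_2\) is the largest of the three, and it ends at \(M-1-k\geq0\). So type 2 is marginal somewhere on the segment.

If \(k>M-1\), every gain is negative under each degenerate belief, and hence under all beliefs.

This is a D1 equilibrium for every prior. As the prior concentrates on task 1, the agent's share converges to \(1/(1+d^2)=\lambda<\varepsilon\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isoelastic}]
\emph{The bound.} Let \(V_t=\E[\Delta_t^p]/p\). Choose \(t\) to maximize \(V_t-U_t\), and suppose the maximum is \(\zeta>0\). The perfect diagnostic with expenditure \(\E[C(\Delta_t^\nu)]+\zeta\), attributed to \(t\), gives type \(s\)
\[
\E\big[\Delta_s\Delta_t^\nu-C(\Delta_t^\nu)\big]-\zeta\leq V_s-\zeta\leq U_s.
\]
Both inequalities are equalities for \(s=t\), and the first is strict for \(s\neq t\). A slightly smaller expenditure would be self-signaling. Hence \(U_t\geq V_t\) for all \(t\), and
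\[
\E[\Dh^p]\geq\E[U_t]\geq\E[\Delta^p]/p.
\]

\emph{Sharpness.} Fix \(B\in(0,\nu)\). The Riemann sum \(S=\frac1N\sum_{j=1}^N(j/N)^\nu\) converges to \(1/p\), so we can fix a large \(N\geq2\) with \((1+B)S<1\). Let \(\Prb(\theta=\Low)=\lambda\) and \(D=(B/\lambda)^{1/p}\). Terms \(o(1)\) refer to \(\lambda\to0\), under which \(\lambda D\to0\). There are \(2N\) tasks:
\[
\big(\Delta_i(\Low),\Delta_i(\High)\big)=
\begin{cases}
(iD/N,\ 0), & 1\leq i\leq N,\\
(D,\ (i-N)/N), & N<i<2N,\\
((1-1/N)D,\ 1), & i=2N.
\end{cases}
\]
Write \(h_i=\Delta_i(\High)\), so that \(\mu_i=h_i+o(1)\). In the least-cost separating equilibrium let \(f_i\) be the effort profile of type \(i\), and put
\[
a_i=\lambda Df_i(\Low),\qquad b_i=(1-\lambda)f_i(\High).
\]

For \(i\leq N\) we have \(\Dh\leq iD/N\), so \(a_i\leq B(i/N)^\nu\). For every \(i\) we have \(\Dh\leq h_i+X\), where \(X=D\,\Prb(\theta=\Low\mid y)\). Whatever the diagnostic, \(\E[X]=\lambda D\to0\) and \(\E[X^p]\leq B\). Since \(p>\nu\), uniform integrability gives
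\[
b_i\leq\E[(h_i+X)^\nu]=h_i^\nu+o(1).
\]

Type \(i-1\) does not prefer the action of \(i\), and expenditures are nonnegative. With \(U_0=0\), this gives
\[
U_i-U_{i-1}\leq
\begin{cases}
a_i/N, & 1\leq i\leq N,\\
b_i/N, & N<i<2N,\\
(b_i-a_i)/N, & i=2N.
\end{cases}
\]
Let \(g_i=h_i-U_i\). For \(i\leq N\) we have \(g_i\leq0\), since \(U_i\geq V_i\geq0\). For \(N<i<2N\) we have \(g_i\geq g_{i-1}-o(1)\). Summing the bounds gives \(g_{2N-1}\geq1-(1+B)S-o(1)\), which is positive for small \(\lambda\). Hence \(g_{2N-1}\geq g_i-o(1)\) for all \(i<2N\).

No diagnosis with expenditure \(k\), attributed to task \(2N\), gives type \(i\) the gain \(g_i-k+o(1)\). A suitable \(k=g_{2N-1}+o(1)\) makes this negative for all \(i<2N\). Credibility then requires \(g_{2N}\leq g_{2N-1}+o(1)\), that is,
\[
U_{2N}-U_{2N-1}\geq1/N-o(1).
\]
As \(b_{2N}\leq1+o(1)\), this forces \(a_{2N}=o(1)\). The success gain on task \(2N\) is therefore
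\[
(1-1/N)a_{2N}+b_{2N}\leq1+o(1),
\]
whereas under public difficulty it is \(1+B(1-1/N)^p+o(1)\). The equilibrium does not depend on the prior, which we may concentrate on task \(2N\). Taking \(B\) close to \(\nu\), then \(N\) large, and then \(\lambda\) small brings the share arbitrarily close to \(1/(1+\nu)\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:welfare}]
Sum \eqref{eq:link} along the chain of \(t\) and apply the Cauchy--Schwarz inequality:
\[
U_t\geq\tfrac12\nm{\Delta_t}^2+\tfrac12\sum_{l<n}\nm{\Delta_{t_l}-\Delta_{t_{l+1}}}^2
\geq\frac{m+1}{2m}\nm{\Delta_t}^2.
\]
With the constant profiles \(\Delta_j=j/m\), any separating equilibrium has \(U_j-U_{j-1}\leq j/m^2\) for \(j=1,\dots,m\). Hence \(U_m\leq(m+1)/(2m)\), and the least-cost separating equilibrium attains the bound.

Together with Corollary~\ref{cor:share}, this shows that each player keeps at least half of her expected payoff. Total surplus is at most \(\frac32\E[\Dh^2]\leq\frac32\E[\Delta^2]\), which is its public-difficulty value. In the examples for Corollary~\ref{cor:sharp}(i), type \(m\) spends nothing, so the ratio of total surpluses comes arbitrarily close to \(1/(1+c_m)\). This tends to one half.
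\end{proof}

\end{document}
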